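# THE DISCONTINUITY SETS OF CLOSED CONVEX FUNCTIONS: A GLOBAL GALE-KLEE-ROCKAFELLAR THEOREM FOR CLOSED DOMAINS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a closed convex subset of a Euclidean space. We determine the sets of discontinuity points of the locally bounded closed convex functions $f:C\to\mathbb R$. They are the countable unions of sets swept out, inside a ball, by a closed nowhere dense family of limits of faces of $C$ of one dimension. Without local boundedness, exactly one more term appears: the cluster set of a point-finite family of caps of $C$. Once this term is allowed, the compact discontinuity sets form a non-Borel family for a certain convex body in $\mathbb R^3$, and a $\mathbf\Sigma^1_2$-complete family for a certain convex body in $\mathbb R^5$. Explicit descriptions follow for strictly convex bodies, planar bodies, circular cones and, in the locally bounded case, the positive semidefinite cone.

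*2020 Mathematics Subject Classification.* Primary 52A20, 26B25; Secondary 52A41, 03E15.

*Key words and phrases.* Closed convex functions, discontinuity sets, faces, Gale-Klee-Rockafellar theorem, projective hierarchy.

## 1. INTRODUCTION

A real-valued convex function on a finite-dimensional convex set can be discontinuous only on the relative boundary of that set [11, Theorem 10.1]. Such discontinuities occur even for closed convex functions, and the shape of the domain decides where. The classical result in this direction is due to Gale, Klee and Rockafellar [6].

**GKR Theorem.** *If a convex set $C$ is polyhedral at $x$, then all closed convex functions $f:C\to\mathbb R$ are continuous at $x$.*

Howe [8] treated functions which are bounded above. For them, what matters is whether $C$ coincides with a cone near $x$. Goossens [7] showed that an unbounded function may be discontinuous at the apex of a circular cone. The question for one point was then settled by Ernst [4], who later extended the answer to closed convex sets spanning a Banach space [5].

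**Ernst's Theorem.** *If a convex $F_\sigma$ subset $C$ of a Euclidean space is not polyhedral at $x\in C$, then some closed convex function $f:C\to\mathbb R$ is discontinuous at $x$.*

These theorems identify the points which belong to some discontinuity set. They do not say what the discontinuity sets are, and the points cannot be treated one at a time. We shall see that a discontinuity at the apex of a circular cone forces discontinuity along a whole generator. We shall also find countably many non-polyhedral points of a convex body in $\mathbb R^3$ at which no closed convex function is simultaneously discontinuous.

Exceptional sets have been characterized in several neighboring problems. Kershner [10] did so for the discontinuities of separately continuous functions, Banakh and Maslyuchenko [1] for those of functions continuous on all lines, and Zajíček [12] for the non-differentiability of convex functions. For the discontinuities of convex functions, the closest result we know is a lemma of Bucicovschi and Lebl [3, Lemma 3.2]. Together with Baire's theorem, it shows that they form a meagre subset of the boundary. We have not found a characterization in the literature.

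This article gives one for every closed convex domain. It uses two kinds of sets, defined precisely in Subsection 1.1.

For the first kind, fix an open ball $V$ and an integer $d$. Consider the $d$-dimensional faces of $C$ which cross $V$ and have no relative boundary point in $V$. They cut flat discs out of $V$, and these discs together with their limits form a locally compact space. The union of a closed nowhere dense family of discs in this space is called *thin*. The second kind, the *cap limits*, are the cluster sets of point-finite families of caps of $C$.

Our main result (Theorem 2.5) is the following.

**Global GKR Theorem.** *Let $C$ be a closed convex subset of a Euclidean space, and let $E\subset C$.*

*i) $E$ is the discontinuity set of a locally bounded closed convex function on $C$ if and only if $E$ is a countable union of thin sets.*

*ii) $E$ is the discontinuity set of a closed convex function on $C$ if and only if $E$ is the union of one cap limit and countably many thin sets.*

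The criterion in i) involves only the faces of $C$ and Baire category. A bounded convex function on the interior of a convex body has a limit at a boundary point exactly when its closure is continuous there. Thus i) also describes the sets on which such functions fail to have boundary limits. Section 3 works out the theorem for several familiar domains.

The criterion in ii) is less explicit, and one may hope for a simpler one. The second result (Theorem 4.3) limits this hope.

**Complexity Theorem.** *For a convex body $C$, let $\mathcal D(C)$ be the family of non-empty compact sets which are discontinuity sets of closed convex functions on $C$, not necessarily bounded. There is a convex body in $\mathbb R^3$ for which $\mathcal D(C)$ is not Borel, and one in $\mathbb R^5$ for which $\mathcal D(C)$ is $\mathbf\Sigma^1_2$-complete.*

The definition of $\mathcal D(C)$ is itself $\mathbf\Sigma^1_2$. For the second body, therefore, no criterion of lower projective complexity than the definition exists. In the plane $\mathcal D(C)$ is always Borel, so the dimension $3$ is optimal. We do not know whether $5$ can be lowered.

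The use of point-finite sequences of half-spaces comes from [4, Lemma 2.3], and discontinuities built on sequences of extreme points go back to [6]. The Complexity Theorem is in the spirit of Becker's theorem [2] that having a pointwise convergent subsequence is a $\mathbf\Sigma^1_2$-complete property of sequences of continuous functions. Unlike [4], we do not treat non-closed domains.

**1.1. Definitions and notation.** Throughout, $X$ is a Euclidean space of dimension $n$, and $C\subset X$ is non-empty, closed and convex. A *convex body* is a compact convex set with non-empty interior. We write $B(x,r)$ for an open ball, $\operatorname{ext}C$ for the set of extreme points of $C$, and $\operatorname{cone}A$ for the convex cone generated by $A$.

A *closed convex function on $C$* is a convex lower semi-continuous function $f:C\to\mathbb R$. It is bounded below on bounded sets. We set
$$D(f)=\{x\in C: f\text{ is discontinuous at }x\},$$
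$$U(f)=\{x\in C: f\text{ is unbounded on every neighborhood of }x\}.$$
The set $U(f)$ is a closed subset of $D(f)$. It is empty exactly when $f$ is locally bounded.

We use the standard facts on faces from [11, §18]. Each $x\in C$ lies in the relative interior of a unique face $F(x)$. A face $F$ equals $C\cap\operatorname{aff}F$, and its relative boundary is a union of faces of lower dimension. If a convex combination of points of $C$ with positive coefficients lies in $F$, then all these points lie in $F$.

A *$d$-plane* is an affine subspace of dimension $d$. We say that $P_k\to P$ when the orthogonal projections onto $P_k$ converge to the one onto $P$. With this topology the $d$-planes form a locally compact separable metrizable space, in which the planes meeting a given compact set form a compact set.

For an open ball $V$ and $0\le d\le n$, put
$$\mathcal F_d(V)=\{\operatorname{aff}F:\ F\text{ is a }d\text{-dimensional face of }C,\ \ \emptyset\ne V\cap\operatorname{aff}F\subset F\}.$$
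Let $\mathcal L_d(V)$ be the closure of $\mathcal F_d(V)$ in the space of $d$-planes meeting $V$. As $C$ is closed, $P\cap V\subset C$ for all $P\in\mathcal L_d(V)$. Moreover,
$$P\in\mathcal F_d(V),\quad Q\in\mathcal L_d(V),\quad P\cap Q\cap V\neq\emptyset\quad\Longrightarrow\quad P=Q.\tag{1.1}$$
Indeed, the relatively open convex set $Q\cap V\subset C$ meets the face $P\cap C$, so it is contained in that face.

A set is **thin** if it has the form
$$V\cap\bigcup_{P\in\mathcal A}P,\qquad \mathcal A\text{ closed and nowhere dense in }\mathcal L_d(V),$$
for some $V$ and $d$. A countable union of thin sets is **$\sigma$-thin**. For $d=0$, the thin sets are the closed nowhere dense subsets of the space $V\cap\overline{\operatorname{ext}C}$.

A *cap* is the intersection of $C$ with an open half-space. A countable family $(H_i)_{i\in I}$ of caps is *point-finite* if each point lies in $H_i$ for only finitely many $i$. Its *cluster set* consists of the points all of whose neighborhoods meet $H_i$ for infinitely many $i$. A **cap limit** is the cluster set of a point-finite countable family of caps. The empty set is both thin and a cap limit.

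## 2. DISCONTINUITY SETS AND THE FACES OF THE DOMAIN

The first lemma is the heart of the matter. It shows that a finite jump can always be detected along faces whose relative boundaries stay away from the point.

**Lemma 2.1.** *Let $f$ be a closed convex function on $C$, and let $x\in D(f)\setminus U(f)$. There are an integer $d$, numbers $r,\varepsilon>0$ and points $p_k\in C$ tending to $x$ such that $f$ is bounded on $C\cap B(x,r)$ and*
$$f(p_k)\ge f(x)+2\varepsilon,\qquad \operatorname{aff}F(p_k)\in\mathcal F_d(B(x,r))\qquad\text{for all }k.$$

*Proof of Lemma 2.1.* Put $C_d=\{y\in C:\dim F(y)\le d\}$, so that $C_{-1}=\emptyset$ and $C_n=C$. Since $f$ is not upper semi-continuous at $x$, there is a least $d$ for which one can find $\varepsilon>0$ and points $p_k\in C_d$ with $p_k\to x$ and $f(p_k)\ge f(x)+2\varepsilon$.

By the minimality of $d$, and since $x\notin U(f)$, there are an open ball $W$ centered at $x$ and a number $M$ such that
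$$f\le f(x)+\varepsilon\ \text{ on }C_{d-1}\cap W,\qquad |f|\le M\ \text{ on }C\cap W.\tag{2.1}$$
Fix $t>1$ with $f(x)+(t+1)\varepsilon>M$, and then $r>0$ with $B(x,(2t+1)r)\subset W$. Discarding finitely many terms, we may assume that all $p_k$ lie in $B(x,r)$. By (2.1), the face $F_k=F(p_k)$ has dimension exactly $d$.

Suppose that $B(x,r)$ contains a relative boundary point $z$ of $F_k$. Then $f(z)\le f(x)+\varepsilon$, and the point $w=z+t(p_k-z)$ lies in $W$. If $w\in F_k$, convexity gives
$$f(w)\ge tf(p_k)-(t-1)f(z)\ge f(x)+(t+1)\varepsilon>M,$$
contrary to (2.1). If $w\notin F_k$, the segment $[p_k,w]$ contains a relative boundary point $z'$ of $F_k$. Then $p_k\in[z,z']$ with $z,z'\in C_{d-1}\cap W$. This gives $f(p_k)\le f(x)+\varepsilon$, which is again impossible.

The connected set $B(x,r)\cap\operatorname{aff}F_k$ therefore meets $F_k$ and misses its relative boundary. Hence it is contained in $F_k$. $\square$

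Along such faces $f$ is uniformly Lipschitz, so the jump spreads over a disc.

**Proposition 2.2.** *For every closed convex function $f$ on $C$, the set $D(f)\setminus U(f)$ is $\sigma$-thin.*

*Proof of Proposition 2.2.* Fix a countable base of open balls of $X$. Take a ball $V$ from this base which misses $U(f)$, an integer $d$, and rationals $a<b$. Define
$$\mathcal B=\{Q\in\mathcal F_d(V): f\ge b\text{ on }Q\cap V\},\qquad 
\mathcal A=\{P\in\overline{\mathcal B}: f\le a\text{ on }P\cap V\},$$
the closure being taken in $\mathcal L_d(V)$.

By lower semi-continuity, $\mathcal A$ is closed. It is contained in $\overline{\mathcal B}\setminus\mathcal B$, so it is nowhere dense. If $P\in\mathcal A$ and $y\in P\cap V$, then $f(y)\le a$, while $y$ is a limit of points at which $f\ge b$. The thin set determined by $\mathcal A$ is thus contained in $D(f)\setminus U(f)$.

We have defined countably many thin sets, and it remains to show that each $x\in D(f)\setminus U(f)$ lies in one of them. Apply Lemma 2.1 and put $P_k=\operatorname{aff}F(p_k)$. After passing to a subsequence, $P_k$ converges to a plane $P$ through $x$, and $P\cap B(x,r)\subset C$.

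Let $|f|\le M$ on $C\cap B(x,r)$, and let $Q$ be $P$ or one of the $P_k$. A segment in $Q\cap B(x,r/2)$ can be prolonged by the length $r/2$ within $C\cap B(x,r)$. By convexity, $f$ is therefore Lipschitz on $Q\cap B(x,r/2)$ with constant $4M/r$.

Choose a basic ball $V$ with $x\in V\subset B(x,r/2)$ and $(4M/r)\operatorname{diam}V<\varepsilon/2$. It misses $U(f)$. For large $k$ we have $p_k\in V$, hence $P_k\in\mathcal F_d(V)$, and
$$f\le f(x)+\tfrac12\varepsilon\ \text{ on }P\cap V,\qquad f\ge f(x)+\tfrac32\varepsilon\ \text{ on }P_k\cap V.$$
For rationals $a<b$ between these two bounds, $P$ belongs to the corresponding family $\mathcal A$. $\square$

We turn to the converse. The construction starts from a quadratic function and flattens it along a sequence of faces.

**Proposition 2.3.** *For every $\sigma$-thin set $E$ there is a closed convex function $f$ on $C$ such that $D(f)=E$ and $0\le f(x)\le1+\|x\|^2$.*

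*Proof of Proposition 2.3.* If a sum of two real-valued lower semi-continuous functions is continuous at a point, then both terms are continuous there. For closed convex functions we thus have
$$D(f+g)=D(f)\cup D(g).\tag{2.2}$$
Suppose that $f_1,f_2,\dots$ are closed and convex, with $0\le f_m(x)\le2^{-m}(1+\|x\|^2)$. Then (2.2) and locally uniform convergence give $D(\sum f_m)=\bigcup D(f_m)$.

Closed subsets of $\mathcal L_d(V)$ are $\sigma$-compact. We may therefore assume that $E=V\cap\bigcup_{P\in\mathcal A}P$ with $\mathcal A$ non-empty, compact and nowhere dense. After a similarity, $V=B(0,1)$. Put $q(x)=\|x\|^2-1$. It is enough to find a closed convex $f$ with $D(f)=E$ and
$$q\le f\le\max(q,0),\tag{2.3}$$
because a small positive multiple of $f+1$ then satisfies the bound required above.

Take a sequence $(x_k)$ in $E$ which clusters at every point of $E$, and planes $Q_k\in\mathcal A$ with $x_k\in Q_k$. The set $\mathcal F_d(V)\setminus\mathcal A$ is dense in $\mathcal L_d(V)$. Having fixed a metric on the space of planes, we can thus choose $P_k\in\mathcal F_d(V)\setminus\mathcal A$ and $p_k\in P_k\cap V$ with
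$$\operatorname{dist}(P_k,Q_k)<1/k,\qquad\|p_k-x_k\|<1/k.$$
Choose $\varepsilon_k\in(0,1/k)$ with $q(p_k)<-2\varepsilon_k$.

The set $E$ is closed in $V$. By (1.1), it misses the compact set $P_k\cap\{q\le-\varepsilon_k\}$. Let $W_k\subset V\setminus E$ be an open neighborhood of this compact set, lying within distance $1/k$ of $P_k$. On $K=C\cap\overline V$ define
$$h_k=\max(q,-\varepsilon_k)\ \text{ on }K\cap W_k,\qquad h_k=q\ \text{ on }K\setminus W_k.$$
This function is lower semi-continuous and non-positive, and $h_k\ge-\varepsilon_k$ on $K\cap P_k$. The set
$$T_k=\{(x,t):x\in K,\ h_k(x)\le t\le0\}$$
is compact, and so is its convex hull.

Since $C\cap P_k$ is a face, $(p_k,t)\in\operatorname{conv}T_k$ implies $t\ge-\varepsilon_k$. Some hyperplane therefore strictly separates $(p_k,-2\varepsilon_k)$ from $T_k$. It is not vertical, because $(p_k,0)\in T_k$. We obtain an affine function $\ell_k$ with
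$$\ell_k<h_k\ \text{ on }K,\qquad \ell_k(p_k)>-2\varepsilon_k.$$
The convex set $\{x\in C:\ell_k(x)>q(x)\}$ contains $p_k$ and misses the unit sphere. Hence it lies in $V$, and consequently in $W_k$. On this set $\ell_k<0$.

It follows that
$$f=\sup(q,\ell_1,\ell_2,\dots)$$
is a closed convex function on $C$ satisfying (2.3). There are three kinds of points to examine.

If $x\in C\setminus V$, the two bounds in (2.3) agree at $x$, so $f$ is continuous there.

If $x\in(C\cap V)\setminus E$, some neighborhood of $x$ meets only finitely many $W_k$. Otherwise a subsequence of $(P_k)$ would converge to a member of $\mathcal A$ containing $x$. Near $x$, the function $f$ is thus a maximum of finitely many continuous functions.

If $x\in E$, then $x$ lies in no $W_k$, so $f(x)=q(x)<0$. But $(p_k)$ clusters at $x$, and $f(p_k)>-2/k$. Hence $x\in D(f)$. $\square$

It remains to account for the points of unboundedness.

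**Proposition 2.4.** *For every closed convex function $f$ on $C$, the set $U(f)$ is a cap limit. Conversely, for every cap limit $U$ there is a closed convex function $f$ on $C$ with $U(f)=D(f)=U$.*

*Proof of Proposition 2.4.* For each $j\ge1$, cover $U(f)\cap B(0,j)$ by finitely many balls of radius $1/j$ centered in $U(f)$. In each ball choose $y\in C$ with $f(y)>j$. Then choose a cap which contains $y$ and misses the closed convex set $\{f\le j\}$.

A point $x$ lies in no cap of level $j\ge f(x)$, so this family is point-finite. Its cluster set clearly contains $U(f)$. An open set on which $f\le j_0$ meets no cap of level $j\ge j_0$, so the cluster set equals $U(f)$.

Conversely, let $U\neq\emptyset$ be the cluster set of the point-finite caps $H_k=\{x\in C:\ell_k(x)>0\}$, $k\ge1$, where the $\ell_k$ are affine. Choose a finite $(1/k)$-dense subset of $H_k\cap B(0,k)$, and $\lambda_k>0$ such that $\lambda_k\ell_k\ge k$ on this subset. The function
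$$f=\sup(0,\lambda_1\ell_1,\lambda_2\ell_2,\dots)$$
is finite on $C$, closed and convex. It is unbounded near each point of $U$. Near any other point it is a maximum of finitely many affine functions. For $U=\emptyset$ take $f=0$. $\square$

Propositions 2.2, 2.3 and 2.4, together with (2.2), prove the main result.

**Theorem 2.5.** *Let $C$ be a non-empty closed convex subset of a Euclidean space, and let $U,E\subset C$. The following statements are equivalent:*

*i) there is a closed convex function $f:C\to\mathbb R$ with $U(f)=U$ and $D(f)=E$;*

*ii) $U$ is a cap limit, and $E=U\cup S$ for some $\sigma$-thin set $S$.*

*In particular, the discontinuity sets of the locally bounded closed convex functions on $C$ are exactly the $\sigma$-thin sets.*

## 3. DISCONTINUITY SETS ON PARTICULAR DOMAINS

We first determine where a discontinuity can stand alone.

**Corollary 3.1.** *A point $x\in C$ is an isolated point of $D(f)$ for some closed convex function $f$ on $C$ if and only if $x$ is a limit of extreme points of $C$ different from $x$.*

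*Proof of Corollary 3.1.* If $x$ is such a limit, then $\{x\}$ is thin.

Conversely, let $x$ be isolated in $D(f)$. If $x\notin U(f)$, then $x$ lies in a thin subset of $D(f)$, for which necessarily $d=0$. So $x$ is a non-isolated point of $\overline{\operatorname{ext}C}$.

If $x\in U(f)$, take any small $r>0$. The function $f$ is bounded on $C\cap\partial B(x,r)$ and unbounded on $K=C\cap\overline{B(x,r)}$. By Minkowski's theorem it is unbounded on $\operatorname{ext}K$. Hence infinitely many extreme points of $K$ lie in $B(x,r)$, and these are extreme points of $C$. $\square$

Suppose that $C$ has an interior point $o$, and that $f|_{\partial C}$ is continuous at $x\in\partial C$. Then $f$ is continuous at $x$, as observed in [3, Lemma 3.2]. Indeed, points of $C$ tending to $x$ have the form $(1-\lambda)o+\lambda y$, where $y\in\partial C$ tends to $x$ and $\lambda\le1$ tends to $1$. The discontinuities of a semi-continuous function form a meagre set, so
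$$D(f)\text{ is a meagre }F_\sigma\text{ subset of }\partial C.\tag{3.1}$$

**Corollary 3.2.** *Let $C$ be a convex body, and let $n\ge2$.*

*i) Every meagre $F_\sigma$ subset of $\partial C$ is the discontinuity set of a closed convex function on $C$ if and only if $\operatorname{ext}C$ is dense in $\partial C$. This applies in particular to strictly convex bodies.*

*ii) If $n=2$, the discontinuity sets of closed convex functions on $C$ are exactly the meagre $F_\sigma$ subsets of the compact space $\operatorname{ext}C$.*

*Proof of Corollary 3.2.* Meagre $F_\sigma$ subsets of $\overline{\operatorname{ext}C}$ are $\sigma$-thin, which gives both existence statements. If $x\in\partial C\setminus\overline{\operatorname{ext}C}$, then $\{x\}$ is not a discontinuity set, by Corollary 3.1. This proves i).

In the plane, $D(f)\subset\operatorname{ext}C$ by the GKR theorem. Suppose that $f|_{\operatorname{ext}C}$ is continuous at $e$. A non-extreme boundary point in $B(e,r)$ lies either on an edge with both ends in $B(e,2r)$, or on one of the finitely many edges of length at least $r$. The restriction of $f$ to each edge is continuous. It follows that $f|_{\partial C}$, and hence $f$, is continuous at $e$. Thus $D(f)$ is meagre in $\operatorname{ext}C$. $\square$

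For the semidefinite cone, the answer is expressed through the range of a matrix.

**Corollary 3.3.** *Let $C$ be the cone of real positive semidefinite $m\times m$ matrices. The discontinuity sets of locally bounded closed convex functions on $C$ are exactly the countable unions of sets*
$$\{A\in C\cap O:\operatorname{range}A\in Z\},\tag{3.2}$$
*where $O$ is open and $Z$ is a closed nowhere dense subset of a Grassmannian $\operatorname{Gr}(r,m)$, $0<r<m$.*

*Proof of Corollary 3.3.* For a subspace $W\subset\mathbb R^m$, let $P_W$ be the space of symmetric matrices with range in $W$. The non-empty faces of $C$ are the sets $C\cap P_W$. Such a face spans $P_W$, and its relative interior consists of the matrices of $C$ with range $W$.

For $d=r(r+1)/2$, the map $W\mapsto P_W$ thus identifies $\mathcal L_d(V)$ with a subspace of $\operatorname{Gr}(r,m)$. A thin set defined by a compact family $\mathcal A$ has the form (3.2), with $O=V$ and $Z=\mathcal A$.

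Conversely, let $A_0$ belong to the set (3.2). Take a ball $V\subset O$ around $A_0$ in which every matrix has at least $r$ positive eigenvalues. Then $P_W\cap V\subset C$ for all $W\in\operatorname{Gr}(r,m)$, so $\mathcal L_d(V)$ is an open subset of $\operatorname{Gr}(r,m)$. The intersection of (3.2) with $V$ is therefore thin. Countably many such balls cover (3.2). $\square$

For the circular cone, the example discussed in [7] and [4], unbounded functions can be included as well.

**Corollary 3.4.** *Let $C=\{(y,t)\in\mathbb R^m\times\mathbb R:\|y\|\le t\}$, where $m\ge2$. The discontinuity sets of closed convex functions on $C$ are exactly the sets*
$$U\cup\bigcup_{k\ge1}\{t(u,1):u\in Z_k,\ t\in I_k\},$$
*where each $Z_k$ is closed and nowhere dense in the unit sphere, each $I_k\subset(0,\infty)$ is an open interval, and*

*(∗) $U$ is closed and nowhere dense in $\partial C$, $\lambda U\subset U$ for all $\lambda\ge1$, and $0$ is not an isolated point of $U$.*

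*A closed convex function which is discontinuous at the apex is unbounded near every point of some generator.*

*Proof of Corollary 3.4.* The non-empty faces are the apex, the generators and $C$ itself. If $0\in V$, then $\mathcal L_1(V)$ is empty. Otherwise it is parametrized by the open set of unit vectors $u$ whose generator meets $V$. The $\sigma$-thin sets are therefore the countable unions displayed above. We must show that (∗) describes the cap limits.

Let $U$ be a cap limit. It is closed, and it is nowhere dense in $\partial C$ by Proposition 2.4 and (3.1). Discard the finitely many caps containing $0$. The others are stable under multiplication by every $\lambda\ge1$, and hence so is $U$. If $0\in U$, there are points $p_k\ne0$ in distinct caps with $p_k\to0$. After passing to a subsequence, $p_k/\|p_k\|$ converges, and the generator through its limit lies in $U$. This proves (∗). It also proves the last assertion, since no thin set contains the apex.

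Conversely, let $U\ne\emptyset$ satisfy (∗). For each integer $j\ge1$, the set $A_j=\{u:j(u,1)\in U\}$ is closed and nowhere dense in the sphere. Let $t_k(u_k,1)$ be a sequence in $U\setminus\{0\}$ which clusters at every point of $U$. Put $j_k=\lceil t_k\rceil$, so that $u_k\in A_{j_k}$.

Inductively choose unit vectors $u_k'$ within $1/k$ of $u_k$, and numbers $\delta_k\in(0,1/k)$, such that
$$O_k=\{y:\|y\|\le1,\ y\cdot u_k'\ge1-\delta_k\}$$
misses $A_{j_k}$ and every $O_l$ with $l<k$ and $j_l=j_k$. Consider the caps
$$H_k=\{(y,t)\in C: y\cdot u_k'>(1-\delta_k)t+\delta_kt_k\}.$$
The cap $H_k$ contains $t(u_k',1)$ for all $t>t_k$, so the cluster set contains $U$. Each $(y,t)\in H_k$ satisfies $t>t_k$ and $y/t\in O_k$. Hence $(y,t)$ lies in at most $\lceil t\rceil$ of the caps. Moreover, $t(u_k,1)\in U$, and $\|y/t-u_k\|$ is uniformly small for large $k$. The cluster set is therefore $U$. $\square$

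## 4. THE COMPLEXITY OF THE FAMILY OF DISCONTINUITY SETS

Let $C$ be a convex body. We regard $\mathcal D(C)$ as a subset of the space of non-empty compact subsets of $C$, with the Hausdorff metric. If $n=2$, it is a $G_\delta$ set by Corollary 3.2.

A set is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic set. It is *$\mathbf\Sigma^1_2$-complete* if, in addition, every $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ is a continuous preimage of it. Here $\mathbb N=\{0,1,\dots\}$. A tree is *well-founded* if it has no infinite branch. We use two standard facts (see [9, §§27, 32, 37]).

First, the set of well-founded trees on $\mathbb N$ is not Borel. Second, for each $\mathbf\Sigma^1_2$ set $A\subset2^{\mathbb N}$ there is a tree $T$ on $2\times2\times\mathbb N$ such that
$$z\in A\iff T(z,\alpha)\text{ is well-founded for some }\alpha\in2^{\mathbb N}.\tag{4.1}$$
Here $T(z,\alpha)$ consists of the sequences $\tau\in\mathbb N^k$, $k\ge0$, with $(z|k,\alpha|k,\tau)\in T$.

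Both bodies constructed below rest on the same mechanism. A discontinuity at a conical vertex forces $f$ to be unbounded on one of finitely many circles. The circles accumulate on one another, and unboundedness on too many of them would make $f$ infinite somewhere.

**4.1. Trees of circles.** A *node* is a finite sequence
$$s=((m_1,i_1,j_1),\dots,(m_k,i_k,j_k)),\qquad 0<m_1<\dots<m_k,\quad 0\le i_l,j_l<m_l,$$
of triples of integers. Its *stage* is $m_k$, and its *label* is $\tau(s)=(i_1,\dots,i_k)$. The empty node has stage $0$.

Nodes are ordered by extension, and the children of $s$ are the nodes $s^\frown(m,i,j)$. The set $N_m$ of nodes of stage $m$ is finite, and its members are pairwise incomparable. A *clause* of stage $m\ge1$ is a non-empty subset of $N_m$.

To each node we attach a point $o_s$ of the unit sphere $\mathbb S\subset\mathbb R^3$ and a radius $\rho_s\in(0,1/2]$. We write
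$$B_s=B(o_s,2\rho_s),\qquad \Delta_s=\mathbb S\cap\overline{B(o_s,\rho_s)},\qquad\gamma_s=\mathbb S\cap\partial B(o_s,\rho_s),\qquad\gamma_s'=\mathbb S\cap\partial B_s,$$
and fix a dense sequence $(w_{s,j})_{j\in\mathbb N}$ in the circle $\gamma_s$. The closed balls $\overline{B_t}$ of the children $t$ of $s$ are required to be pairwise disjoint, with
$$\overline{B_t}\subset B_s\cap B(w_{s,j},1/m)\qquad\text{for }t=s^\frown(m,i,j).\tag{4.2}$$

We use two versions of this system. In the *inner arrangement*, each such $\overline{B_t}$ lies in $B(o_s,\rho_s)$. In the *outer arrangement*, it misses $\overline{B(o_s,\rho_s)}$. Both are built in order of increasing stage. When $t$ is reached, the finitely many sibling balls already chosen miss a neighborhood of $w_{s,j}$. There is thus room for $B_t$ on either side of $\gamma_s$.

Incomparable nodes have disjoint closed balls. Put
$$\Gamma=\overline{\bigcup_s\gamma_s},\qquad\Sigma=\overline{\bigcup_s(\gamma_s\cup\gamma_s')}.$$
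Among the circles $\gamma_u$ and $\gamma'_u$, only $\gamma_s$ and those attached to proper descendants of $s$ meet $B_s$. Consequently,
$$\Sigma\cap B_s\subset\Delta_s\ \text{ (inner arrangement)},\qquad\Sigma\cap\Delta_s=\gamma_s\ \text{ (outer arrangement)}.\tag{4.3}$$
In the outer arrangement the sets $\Delta_s$ are pairwise disjoint.

In both arrangements,
$$\Gamma\text{ is nowhere dense in }\Sigma.\tag{4.4}$$
To see this, let $t$ be a child of $s$. The circle $\gamma_t'\subset B_s$ misses $\gamma_s$, $\gamma_t$, and the closed balls of all siblings and all children of $t$. By (4.2), these balls accumulate only on $\gamma_s\cup\gamma_t$. So $\gamma'_t$ misses $\Gamma$. On the other hand, each $w_{s,j}$ is a limit of points of such circles, and the points $w_{s,j}$ are dense in $\Gamma$.

Finally, let $p_s=o_s/(1-\rho_s^2/2)$, the apex of the cone tangent to $\mathbb S$ along $\gamma_s$. Then $1<\|p_s\|<2$ and $\Delta_s\subset\operatorname{conv}(\gamma_s\cup\{p_s\})$. We have $p_s\cdot w=1$ for $w\in\gamma_s$, and $p_s\cdot w<1$ for $w\in\mathbb S\setminus\Delta_s$.

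**4.2. From clauses to discontinuity sets.** We need one more source of thin sets.

**Lemma 4.1.** *Let $v\in C$, and let $A\subset A'$ be compact subsets of $C\setminus\{v\}$, with $A$ nowhere dense in $A'$. Suppose that $[v,w]$ is a face of $C$ for every $w\in A'$. Then the union of the open segments $]v,w[$, $w\in A$, is $\sigma$-thin.*

*Proof of Lemma 4.1.* Distinct points $w\in A'$ determine distinct lines $L_w$ through $v$. The points of $A'\cup\{v\}$ are extreme, so they lie on none of the open segments.

Let $V$ be an open ball missing $A'\cup\{v\}$, and let $V'\subset V$ be a closed ball. If $w\in A'$ and $[v,w]$ meets $V$, then $L_w\cap V\subset\,]v,w[$ and $L_w\in\mathcal F_1(V)$. The family
$$\{L_w:w\in A,\ [v,w]\cap V'\ne\emptyset\}$$
is compact. It is nowhere dense in $\mathcal L_1(V)$, since each member is a limit of lines $L_w\in\mathcal F_1(V)$ with $w\in A'\setminus A$. The corresponding thin set lies in the given union and contains its intersection with $V'$. Countably many such balls $V'$ cover the union. $\square$

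Now let $X$ contain $\mathbb R^3$ as a subspace, and let $\mathcal C$ be a family of clauses. Suppose that $C=\operatorname{conv}G$ is a convex body, where $G\supset\Sigma$ is compact. Suppose also that we are given points $v_c\in G$, $c\in\mathcal C$, and a compact $\sigma$-thin set $Z\supset\Gamma$, with the following properties. We write $\gamma(c)=\bigcup_{s\in c}\gamma_s$.

**(H1)** For $w\in\gamma(c)$, the segment $[v_c,w]$ is a face of $C$ which meets $G$ only at its ends.

**(H2)** There is a set $Q_c\subset G$, the union of $\gamma(c)$ and a finite set, such that $v_c\notin\operatorname{conv}Q_c$ and $C\subset v_c+\operatorname{cone}(Q_c-v_c)$.

**(H3)** The largest distance from a point of $\bigcup_{w\in\gamma(c)}[v_c,w]$ to $Z$ tends to $0$ as the stage of $c$ tends to infinity.

For $M\subset\mathcal C$ put
$$E_M=Z\cup\bigcup_{c\in M}\ \bigcup_{s\in c}\ [v_c,w_{s,0}].$$
There are finitely many clauses of each stage. By (H3), the set $E_M$ is thus compact and depends continuously on $M\in2^{\mathcal C}$.

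We say that a set $Y$ of nodes *supports* $\beta\in\mathbb N^{\mathbb N}$ if, for each $k\ge1$, there are infinitely many $m$ such that $Y$ contains all nodes of stage $m$ with label $\beta|k$.

**Lemma 4.2.** *Assume (H1)–(H3), and let $M\subset\mathcal C$.*

*i) If some set of nodes without an infinite chain meets every clause in $M$, then $E_M\in\mathcal D(C)$.*

*ii) If some closed convex function on $C$ is discontinuous at all the points $v_c$, $c\in M$, then some set of nodes meets every clause in $M$ and supports no sequence. This applies in particular when $E_M\in\mathcal D(C)$.*

*Proof of Lemma 4.2.* i) Let $Y$ be such a set, and let $\pi$ be the orthogonal projection of $X$ onto $\mathbb R^3$. For $c\in M$, of stage $m$, choose a node $s=s(c)\in c\cap Y$. Then choose, for $l\in\mathbb N$:

- distinct points $u_{c,l}\in\gamma_s\setminus\{w_{s,0}\}$ converging to $w_{s,0}$;
- pairwise disjoint open neighborhoods $W_{c,l}\subset\pi^{-1}(B_s)$ of these points;
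- points $y_{c,l}\in\,]v_c,u_{c,l}]$ converging to $v_c$.

By (H1), the compact set
$$(G\setminus W_{c,l})\cup\Big\{x\in C:\operatorname{dist}(x,[v_c,u_{c,l}])\ge\frac1{m+l}\Big\}$$
meets the face $[v_c,u_{c,l}]$ at most in $v_c$. Its convex hull therefore misses $y_{c,l}$. Let $H_{c,l}$ be a cap which contains $y_{c,l}$ and misses this compact set.

For each $c$, a point $g\in G$ lies in at most one $H_{c,l}$, and it can do so only if $\pi(g)\in B_{s(c)}$. The nodes $s$ with $\pi(g)\in B_s$ form a chain, so only finitely many of them belong to $Y$. Each node belongs to finitely many clauses. Hence $g$ lies in finitely many of our caps. A cap containing a convex combination of points of $G$ contains one of these points, so the family $(H_{c,l})$ is point-finite on all of $C$.

Its cluster set $U$ contains every $v_c$, $c\in M$. We claim that $U\subset E_M$. Take a convergent sequence of points from caps with distinct indices. Along a subsequence, either $c$ is fixed and $l\to\infty$, or the stage of $c$ tends to infinity. In the first case the limit lies in $[v_c,w_{s(c),0}]$. In the second it lies in $Z$, by (H3).

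Thus $E_M$ is the union of $U$, $Z$ and countably many open segments $]v_c,w_{s,0}[$. Each of these segments is $\sigma$-thin, by Lemma 4.1 with $A'=\gamma_s$. Theorem 2.5 gives $E_M\in\mathcal D(C)$.

ii) Let $f$ be such a function, and put $Y=\{s:f\text{ is unbounded on }\gamma_s\}$. By (H2), each $x\in C$ can be written as
$$x=v_c+\lambda(y-v_c),\qquad y\in\operatorname{conv}Q_c,\qquad0\le\lambda\le\frac{\|x-v_c\|}{\operatorname{dist}(v_c,\operatorname{conv}Q_c)}.$$
For $x$ near $v_c$, this gives $f(x)\le(1-\lambda)f(v_c)+\lambda\sup_{Q_c}f$. If $Y\cap c=\emptyset$, the supremum is finite, and $f$ is continuous at $v_c$. So $Y$ meets every clause in $M$.

Suppose that $Y$ supports $\beta$. Then $Y$ contains a node $s_1$ with label $\beta|1$. Assume that $s_k\in Y$, with label $\beta|k$, has been chosen. The relatively open set $\{f>k\}$ meets $\gamma_{s_k}$. For some $j$ and all large $m$, it therefore contains $C\cap B(w_{s_k,j},1/m)$.

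As $Y$ supports $\beta$, we can take such an $m$ for which $s_{k+1}=s_k^\frown(m,\beta(k),j)$ is a node belonging to $Y$. By (4.2), $f>k$ on $\Sigma\cap\overline{B_{s_{k+1}}}$. These non-empty compact sets decrease, and $f$ cannot be finite at a point of their intersection. This contradiction proves ii). $\square$

**4.3. The two convex bodies.** We can now prove the second result announced in the introduction.

**Theorem 4.3.** *For every convex body $C$, the family $\mathcal D(C)$ is $\mathbf\Sigma^1_2$. Moreover:*

*i) There is a convex body $C\subset\mathbb R^3$ for which $\mathcal D(C)$ is not Borel. It has a countable set of non-polyhedral points which is contained in $D(f)$ for no closed convex function $f$ on $C$.*

*ii) There is a convex body $C\subset\mathbb R^5$ for which $\mathcal D(C)$ is $\mathbf\Sigma^1_2$-complete.*

*Proof of Theorem 4.3.* The closed convex functions on $C$ are the everywhere finite suprema $f=\sup_k\ell_k$ of sequences of affine functions. Fix a countable dense set $C'\subset C$. Such an $f$ is discontinuous at $x$ exactly when there is a rational $b>f(x)$ such that, for every $j\ge1$, some $\ell_k$ exceeds $b$ at some point of $C'\cap B(x,1/j)$. This is a Borel condition on $((\ell_k),x)$.

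Hence the statement $E\in\mathcal D(C)$ has the form "there exists $(\ell_k)$ such that, for all $x\in C$, a Borel condition holds". It is therefore $\mathbf\Sigma^1_2$.

**i)** Use the outer arrangement. Let $\mathcal C$ consist of the one-element clauses, and put
$$v_{\{s\}}=p_s,\qquad G=\mathbb S\cup\{p_s:s\ne\emptyset\},\qquad C=\operatorname{conv}G,\qquad Z=\Gamma.$$
The radius $\rho_s$ tends to $0$ as the stage of $s$ tends to infinity. So $G$ is compact and (H3) holds.

Let $w\in\Sigma$. By (4.3), we have $x\cdot w\le1$ on $G$. Equality holds only at $w$ and, if $w\in\gamma_s$, at $p_s$. This gives (H1), and shows that $\Sigma\subset\operatorname{ext}C$. By (4.4), $Z$ is thin.

The circular cone
$$p_s+\operatorname{cone}(\gamma_s-p_s)=\{x:x\cdot w\le1\text{ for all }w\in\gamma_s\}$$
contains $G$. Thus (H2) holds with $Q_{\{s\}}=\gamma_s$. Near $p_s$ the body coincides with this cone, so it is not polyhedral there.

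For a tree $R$ on $\mathbb N$, put $Y_R=\{s\ne\emptyset:\tau(s)\in R\}$ and $M(R)=\{\{s\}:s\in Y_R\}$. If $R$ is well-founded, $Y_R$ has no infinite chain. If $R$ has a branch $\beta$, any set meeting all clauses of $M(R)$ contains $Y_R$, and so supports $\beta$. By Lemma 4.2,
$$E_{M(R)}\in\mathcal D(C)\iff R\text{ is well-founded}.$$
The map $R\mapsto E_{M(R)}$ is continuous, so $\mathcal D(C)$ is not Borel. Applied to the full tree, Lemma 4.2 ii) shows that no closed convex function is discontinuous at all the points $p_s$, $s\neq\emptyset$.

**ii)** Use the inner arrangement, and write $X=\mathbb R^2\oplus\mathbb R^3$. Let $\mathcal C=\{c_1,c_2,\dots\}$ be the family of all clauses.

*Step 1: construction of the body.* In $\mathbb R^2$ put
$$a_k=(\cos2^{-k},\sin2^{-k})\quad(k\ge1),\qquad a_\infty=(1,0),\qquad v_r=v_{c_r}=a_{2r}.$$
The planar angle
$$\Lambda_r=v_r+\operatorname{cone}\{a_{2r-1}-v_r,\ a_{2r+1}-v_r\}$$
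contains all the points $a_k$, $1\le k\le\infty$.

Let $\mathbb B$ be the closed ball of radius $1/2$ around the origin of $\mathbb R^3$. The compact set $\mathbb B\cup(\Sigma\setminus\bigcup_{s\in c_r}B_s)$ lies in the open convex set
$$\{p\in\mathbb R^3:\|p\|<2,\ p\cdot w<1\text{ for all }w\in\gamma(c_r)\}.$$
It is therefore contained in the convex hull of finitely many points of that open set. Let $\Omega_r$ consist of these points and of the points $p_s$, $s\in c_r$. All members of $\Omega_r$ have norm less than $2$. By (4.3) and the properties of $p_s$,
$$\Sigma\cup\mathbb B\subset\operatorname{conv}(\Omega_r\cup\gamma(c_r)),\tag{4.5}$$
$$p\cdot w<1\qquad\text{for }s\in c_r,\ w\in\gamma_s,\ p\in\Omega_r\setminus\{p_s\}.\tag{4.6}$$

Choose $\eta_r\in(0,2^{-r-2})$ so small that
$$(1-\eta_r)\,v_r\cdot a_k+2\eta_r<1\qquad\text{for }1\le k\le\infty,\ k\ne2r,\tag{4.7}$$
$$\frac{1-\eta_r}{1-4\eta_r}\,v_r\in\Lambda_{r'}\qquad\text{for all }r'\ne r.\tag{4.8}$$
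Condition (4.7) can be met because $v_r$ is isolated among the $a_k$. As for (4.8), the point $v_r$ is interior to each $\Lambda_{r'}$ with $r'\ne r$. When $r'\to\infty$, the lines bounding $\Lambda_{r'}$ converge to the tangent to the unit circle at $a_\infty$, which misses $v_r$. So one neighborhood of $v_r$ in $\mathbb R^2$ lies in all these angles.

Define
$$z_{r,p}=(1-\eta_r)v_r+\eta_rp,\qquad G=\Sigma\cup\{a_k:1\le k\le\infty\}\cup\{z_{r,p}:r\ge1,\ p\in\Omega_r\}.$$
Since $z_{r,p}\to a_\infty$ as $r\to\infty$, the set $G$ is compact. Its affine hull is $X$. Thus $C=\operatorname{conv}G$ is a convex body.

*Step 2: conditions (H1) and (H3).* Let $s\in c_r$ and $w\in\gamma_s$. By (4.6) and (4.7), we have $x\cdot(v_r+w)\le1$ on $G$, with equality exactly at $v_r$, $w$ and $z_{r,p_s}$. These three points are not collinear, because $p_s\ne w$. They span a triangular face of $C$, and its side $[v_r,w]$ satisfies (H1). In particular, $v_r$ is extreme.

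Similarly, for $w\in\Sigma$, condition (4.7) shows that the functional $x\mapsto x\cdot(a_\infty+w)$ exposes the segment $[a_\infty,w]$. Hence $\Sigma\subset\operatorname{ext}C$. Put
$$Z=\bigcup_{w\in\Gamma}[a_\infty,w].$$
The set $\Gamma$ is thin by (4.4). The singleton $\{a_\infty\}$ is thin, because the extreme points $v_r$ converge to $a_\infty$. The rest of $Z$ is $\sigma$-thin by Lemma 4.1, with $A=\Gamma$ and $A'=\Sigma$. So $Z$ is compact and $\sigma$-thin, and (H3) follows from $v_r\to a_\infty$.

*Step 3: condition (H2).* Take
$$Q=\gamma(c_r)\cup\{a_{2r-1},a_{2r+1}\}\cup\{z_{r,p}:p\in\Omega_r\},\qquad K=\operatorname{cone}(Q-v_r).$$
We have $x\cdot v_r<1$ on $Q$, so $v_r\notin\operatorname{conv}Q$.

The cone $K$ contains $\Lambda_r-v_r$, and hence all the vectors $a_k-v_r$. Since $z_{r,p}-v_r=\eta_r(p-v_r)$, it contains $p-v_r$ for $p\in\Omega_r$. By (4.5), it then contains $y-v_r$ for all $y\in\Sigma\cup\mathbb B$.

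Finally, let $r'\ne r$, $p\in\Omega_{r'}$ and $\eta=\eta_{r'}$. Then
$$z_{r',p}-v_r=4\eta\Big(\frac p4-v_r\Big)+(1-4\eta)\Big(\frac{1-\eta}{1-4\eta}\,v_{r'}-v_r\Big).$$
The first term lies in $K$ because $p/4\in\mathbb B$. The second lies in $K$ by (4.8). Thus $G$, and with it $C$, is contained in $v_r+K$.

*Step 4: the reduction.* Let $A\subset2^{\mathbb N}$ be $\mathbf\Sigma^1_2$, and let $T$ be as in (4.1). For $z\in2^{\mathbb N}$, $m\ge1$ and $\sigma\in2^m$, put
$$Y_z(\sigma)=\{s\in N_m:(z|k,\sigma|k,\tau(s))\in T,\text{ where }k\text{ is the length of }s\}.$$
This makes sense because $k\le m$. Let $M(z)$ consist of the clauses $c\subset N_m$, $m\ge1$, which meet $Y_z(\sigma)$ for every $\sigma\in2^m$. The clauses of stage $m$ in $M(z)$ depend only on $z|m$, so $z\mapsto E_{M(z)}$ is continuous. We claim that
$$z\in A\iff E_{M(z)}\in\mathcal D(C).$$

Suppose that $T(z,\alpha)$ is well-founded. The set $\{s\neq\emptyset:\tau(s)\in T(z,\alpha)\}$ has no infinite chain. It contains every $Y_z(\alpha|m)$, so it meets every clause in $M(z)$. By Lemma 4.2 i), $E_{M(z)}\in\mathcal D(C)$.

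Conversely, suppose that $E_{M(z)}\in\mathcal D(C)$, and let $Y$ be the set of nodes given by Lemma 4.2 ii). For each $m\ge1$ there is $\sigma_m\in2^m$ with $Y_z(\sigma_m)\subset Y$. Otherwise $N_m\setminus Y$ would be a clause in $M(z)$ missed by $Y$.

By compactness, there is $\alpha\in2^{\mathbb N}$ such that, for each $k$, the equality $\sigma_m|k=\alpha|k$ holds for infinitely many $m$. If $T(z,\alpha)$ had a branch $\beta$, then $Y$ would support $\beta$. So $T(z,\alpha)$ is well-founded, and $z\in A$. $\square$
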